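\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ang}[1]{\langle #1\rangle}

\begin{document}
\title{Sharp convexity bounds and smoothness criteria for expected functionals of stopped diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stochastic differential equation that is well posed in law and whose diffusion matrix is never zero. Let $\Phi(u)$ be the expected value of a path functional up to an almost surely finite stopping time $\tau$, plus $\lambda$ times the relative entropy, where $u$ ranges over an open set of bounded, path-dependent changes of drift. Under a weighted polynomial tail condition on $\tau$, we prove that the infimum of the Rayleigh quotient of the Hessian of $\Phi$ lies between $\lambda-\sqrt{34/3}\,\Gamma(u)$ and $\lambda-\sqrt{2/3}\,\Gamma(u)$, where $\Gamma(u)$ is the BMO norm of the pathwise cost. Both constants are attained. For $\lambda>0$, any control at which the Hessian is nonnegative has cost within $\lambda$ of the infimum. These results replace a strict convexity statement of Lie (2021), to which we give a counterexample. We also correct the derivative formulas of that paper and remove its exponential integrability assumption. For noninteger $s>0$, the expectations of all bounded functionals are of class $C^s$ if and only if $\tau$ has tail $O(t^{-s/2})$ under each drift in the open set. They are all analytic if and only if these tails are exponential.
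\end{abstract}

\section{Introduction}

Exit probabilities, mean exit times and accumulated costs are expected values of functionals of a diffusion up to a stopping time $\tau$. Algorithms for optimal control and importance sampling adjust the drift in order to minimise such a value. A standard objective \cite{HS} is
\begin{equation}\label{eq:Phi}
 \Phi(u)=\E^u\Big[\phi+\frac{\lambda}{2}\int_0^\tau|u_t|^2\ud t\Big],
\end{equation}
where $\phi$ is the path functional, $\E^u$ is the expectation under the control $u$, and $\lambda\geq0$ weights the relative entropy. To analyse these algorithms one needs to know how smooth $\Phi$ is and where it is convex.

Lie \cite[Theorem 4.10]{Lie} addressed both questions, assuming that $\tau$ has an exponential moment and that $\phi$ is square integrable. That theorem gives formulas for the first two Fr\'echet derivatives of $\Phi$. For uniformly elliptic equations and $\phi$ bounded below, it asserts that $\Phi$ is strictly convex and has at most one critical point. The first-order formula for $\E^u[\phi]$ in \cite{Lie} is correct. However, the formulas of higher order and those for the entropy omit correction terms, and the convexity assertion is false. It fails for the mean exit time of Brownian motion from an interval (Example~\ref{ex:exit}).

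Our main result, Theorem~\ref{thm:main}, identifies the quantity that governs convexity. We assume well-posedness in law, a diffusion matrix that is never zero, and a weighted polynomial tail bound on $\tau$ over an open set of controls. Let $\kappa(u)$ be the largest number such that $D^2\Phi(u)(v,v)\geq\kappa(u)\,\E^u\int_0^\tau|v_t|^2\ud t$ for all bounded, path-dependent directions $v$. Let $\Gamma(u)^2$ be the largest conditional variance of the pathwise cost \eqref{eq:cost} under $u$. We prove
\[
 \lambda-\sqrt{34/3}\;\Gamma(u)\ \leq\ \kappa(u)\ \leq\ \lambda-\sqrt{2/3}\;\Gamma(u),
\]
and give for each inequality a one-dimensional example with equality. For $\lambda>0$ we also show that $\kappa(u)\geq0$ implies $\Phi(u)\leq\inf\Phi+\lambda$, with no hypothesis on the gradient. It follows that $\Phi$ is never convex on the whole space of controls. The uniqueness of critical points asserted in \cite{Lie} remains true.

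Our second result, Theorem~\ref{thm:smooth}, identifies the integrability that smoothness requires. For noninteger $s$, the maps $u\mapsto\E^u[\psi]$ with $|\psi|\leq\xi$ are all of class $C^s$ on an open set if and only if $\E^u[\xi;\tau\geq t]=O((1+t)^{-s/2})$ at each point of the set. Exponential tails characterise analyticity in the same way. In particular, the hypotheses of \cite{Lie} make $\Phi$ real analytic.

First-order sensitivities with respect to the drift on a fixed time interval were studied in \cite{Fournie,KLP}. Gradient formulas for random horizons appear in \cite{RQRS,RRS}. The expansion of a stochastic exponential in Hermite polynomials is classical \cite[Chapter IV, \S3]{RY}, and Liang \cite{Liang} uses it to obtain derivatives of all orders for deterministic perturbations of Brownian motion on a fixed interval. The new part of Theorem~\ref{thm:smooth} is the equivalence with tail bounds. Its proof follows the pattern of the direct and inverse theorems of approximation theory.

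Control objectives are known to be nonconvex in the drift in general. Bai, Chaintron, Ren and Wang \cite{BCRW} work instead with convexity in the law of the path, on a fixed time interval. Their paper contains the description of the gradient as a martingale integrand and the formula for the drift of a mixture, and we use both. The zero variance property of the optimal control is also well known \cite{HS,NR}. The quadratic form that we find in the Hessian is a symmetrised martingale paraproduct; see \cite{BB,KS} for such operators and \cite{Os} for the best constant in the related Fefferman inequality. The Cauchy--Schwarz inequality and the Carleson embedding theorem would give our lower bound with $4$ in place of $\sqrt{34/3}\approx3.37$. We obtain the optimal constant by the Bellman function method \cite{NT}. To our knowledge, the two optimal constants and the bound $\Phi(u)\leq\inf\Phi+\lambda$ are new.

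Section~\ref{sec:setup} fixes the notation. Sections~\ref{sec:der} and~\ref{sec:conv} treat smoothness and convexity. Section~\ref{sec:app} gives explicit regions of strict convexity for first exit problems, and Section~\ref{sec:proofs} contains the postponed proofs.

\section{Setup}\label{sec:setup}

Let $X$ be the coordinate process on $\mathbf W=C(\R_{\geq0};\R^d)$, with its right-continuous filtration $(\F_t)_{t\geq0}$. Let $f$ and $g$ be predictable functions on $\R_{\geq0}\times\mathbf W$ with values in $\R^{d\times d}$ and $\R^d$. Let $V$ be the Banach space of bounded predictable functions $v$ with $v(t,w)\in\operatorname{ran}f(t,w)^\top$, equipped with the supremum norm $\|v\|$. For $u\in V$ and a fixed initial law, consider
\begin{equation}\label{eq:sde}
 \ud X_t=(g_t+f_tu_t)\ud t+f_t\ud B_t,
\end{equation}
where $B$ is a standard Brownian motion. The following is in force throughout.

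\begin{assumption}
For $u=0$, equation \eqref{eq:sde} has a weak solution that is unique in law. The matrix $f(t,w)$ is never zero.
\end{assumption}

The matrix $f$ may be singular. By Girsanov's theorem, \eqref{eq:sde} has a unique law $\mu^u$ on $\mathbf W$ for every $u\in V$ \cite[Chapter IX, \S1]{RY}. We write $\E^u$ for its expectation, and $\E^u[Y;A]=\E^u[Y\one_A]$. The change of drift called $u$ in \cite{Lie} is our $fu$. Under Assumption 3.1 of \cite{Lie} the pseudoinverse $f^+$ is bounded, so the bounded changes of drift with values in $\operatorname{ran}f$ embed continuously in $V$.

For $u,v\in V$ define the $\mu^u$-martingale
\[
 M^{v;u}_t=\int_0^t v_r^\top f_r^+\big(\ud X_r-(g_r+f_ru_r)\ud r\big)=\int_0^tv_r\cdot\ud B_r .
\]
When working under $\mu^u$ we abbreviate it to $M^v$. Then $\Ang{M^v,M^w}_t=\int_0^tv_r\cdot w_r\ud r$ and
\begin{equation}\label{eq:base}
 M^{v;u+w}=M^{v;u}-\Ang{M^v,M^w}.
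\end{equation}
Let $\Ex(M)=\exp(M-\frac12\Ang M)$. For a stopping time $\rho$ and an $\F_\rho$-measurable $\psi\geq0$,
\begin{equation}\label{eq:girsanov}
 \E^{u+v}[\psi;\rho<\infty]=\E^u[\psi\,\Ex(M^v)_\rho;\rho<\infty].
\end{equation}
Normalising the first nonzero row of $f$ gives $\nu\in V$ with $|\nu|\equiv1$. Thus $\beta:=M^\nu$ is a one-dimensional Brownian motion under $\mu^u$.

Uniqueness in law implies martingale representation \cite[Theorem III.4.29]{JS}: every local $\mu^u$-martingale $N$ equals $N_0+M^G$ for a predictable, locally square integrable $G$ with values in $\operatorname{ran}f^\top$. In particular, $N$ is continuous. When $u$ is fixed we complete the filtration under $\mu^u$. A bounded integrand constructed in the completed filtration has a version in $V$ with the same bound, and we pass to this version without comment.

Finally, we fix a nonempty open set $U\subset V$, a stopping time $\tau$ with $\mu^u(0<\tau<\infty)=1$ for all $u\in U$, an $\F_\tau$-measurable functional $\phi$, and $\lambda\geq0$. By \eqref{eq:girsanov}, the laws $\mu^u$, $u\in U$, are equivalent on $\F_\tau$ and equal on $\F_0$. Two controls are \emph{equivalent} if they agree $\ud t\otimes\ud\mu^u$-almost everywhere on $[0,\tau]$. We define $\Phi$ by \eqref{eq:Phi} and write $J_\psi(u)=\E^u[\psi]$. The parameter $\lambda$ of \cite[Theorem 4.10]{Lie} is half of ours.

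\section{Fr\'echet derivatives}\label{sec:der}

This section relates the smoothness of $\Phi$ to the tail of $\tau$. For noninteger $s>0$, let $C^s(U)$ consist of the $\lfloor s\rfloor$ times Fr\'echet differentiable functions whose derivative of order $\lfloor s\rfloor$ is locally H\"older continuous with exponent $s-\lfloor s\rfloor$. Let $C^\omega(U)$ consist of the real analytic functions. For an $\F_\tau$-measurable $\xi\geq0$ and any real $s>0$, we introduce the conditions
\begin{align*}
 (\mathrm T_s)&\qquad \text{for every }u\in U,\quad \sup_{t\geq0}\,(1+t)^{s/2}\,\E^u[\xi;\tau\geq t]<\infty,\\
 (\mathrm T_\omega)&\qquad \text{for every }u\in U\text{ there is }c>0\text{ with }\E^u[\xi e^{c\tau}]<\infty .
\end{align*}
Neither condition asks for uniformity in $u$. Define random variables $H^v_n$ by
\[
 \exp\big(\zeta M^v_\tau-\tfrac12\zeta^2\Ang{M^v}_\tau\big)=\sum_{n\geq0}\frac{\zeta^n}{n!}H_n^v,\qquad\zeta\in\mathbb C,
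\]
and put $H^v_{-1}=0$. Thus $H_1^v=M^v_\tau$ and $H_2^v=(M^v_\tau)^2-\Ang{M^v}_\tau$. The next two results are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:smooth}
Let $s>0$ be a noninteger, or let $s=\omega$.
\begin{enumerate}
\item[(i)] If $|\phi|+\lambda\tau$ satisfies $(\mathrm T_s)$, then $\Phi\in C^s(U)$. For $1\leq n<s$, or for all $n\geq1$ if $s=\omega$,
\begin{equation}\label{eq:formula}
\begin{aligned}
 D^n\Phi(u)(v,\dots,v)=\E^u\Big[&\big(\phi+\tfrac\lambda2\Ang{M^u}_\tau\big)H^v_n+\lambda n\Ang{M^u,M^v}_\tau H^v_{n-1}\\
 &+\lambda\tbinom n2\Ang{M^v}_\tau H^v_{n-2}\Big],
\end{aligned}
\end{equation}
and each of the three terms is integrable.
\item[(ii)] Let $\xi\geq0$ be $\F_\tau$-measurable, with $\E^u[\xi]<\infty$ for all $u\in U$. Then $J_\psi\in C^s(U)$ for every $\F_\tau$-measurable $\psi$ with $|\psi|\leq\xi$ if and only if $\xi$ satisfies $(\mathrm T_s)$. If all these $J_\psi$ are $n$ times Fr\'echet differentiable on $U$ for an integer $n\geq1$, then $\xi$ satisfies $(\mathrm T_n)$.
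\end{enumerate}
\end{theorem}

Mixed derivatives follow from \eqref{eq:formula} by polarisation. The following lemma shows that the theorem applies, with $s=\omega$, near every control that satisfies the hypotheses of \cite{Lie}.

\begin{lemma}\label{lem:exp}
Let $u\in V$ satisfy $\E^u[e^{c\tau}]<\infty$ for some $c>0$, and let $\phi\in L^2(\mu^u)$. On the ball $\{u+v:\|v\|^2<c/12\}$, the time $\tau$ is almost surely finite and $|\phi|+\tau$ satisfies $(\mathrm T_\omega)$.
\end{lemma}

\begin{example}
Let $d=1$, $f=1$, $g=-1$, and let $X_0\geq1$ exceed $x\geq1$ with probability $x^{-p}$, where $p>0$. Let $\tau$ be the hitting time of $0$ and $U=\{\|u\|<1\}$. The bounds
\[
 X_0-2t+B_t\leq X_t\leq X_0-(1-\|u\|)t+B_t
\]
show that $\mu^u(\tau\geq t)$ is of exact order $t^{-p}$ for each $u\in U$. So $\tau$ has no exponential moment. For noninteger $s$, the expectations of all bounded functionals belong to $C^s(U)$ exactly when $s\leq2p$.
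\end{example}

\begin{remark}
Lemma 3.7 of \cite{Lie} has $(M^v_\tau)^n$ where \eqref{eq:formula} has $H^v_n$. Its proof keeps the random variable $M^v_\tau$ fixed while the base point moves, which is incompatible with \eqref{eq:base}. The same issue affects Lemmas 3.9 and 3.10 there. For instance, the first derivative of $\Phi$ in \cite[Theorem 4.10]{Lie} differs from \eqref{eq:formula} by $\lambda\E^u\int_0^\tau M^u_t\,u_t\cdot v_t\ud t$.
\end{remark}

\section{Convexity}\label{sec:conv}

We now turn to the second derivative, under the following assumption.

\begin{assumption}\label{as:tail}
The random variable $|\phi|+\tau$ satisfies $(\mathrm T_s)$ for some $s>2$.
\end{assumption}

Then $\Phi$ is twice continuously differentiable on $U$, and $\E^u[\tau^2]=\int_0^\infty\E^u[\tau;\tau\geq t]\ud t<\infty$. For $u\in U$, define the \emph{pathwise cost}
\begin{equation}\label{eq:cost}
 C^u=\phi+\tfrac\lambda2\Ang{M^u}_\tau+\lambda M^{u;u}_\tau ,
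\end{equation}
so that $\Phi(u)=\E^u[C^u]$. By \eqref{eq:base},
\begin{equation}\label{eq:shift}
 C^{u+w}-C^u=\lambda M^{w;u+w}_\tau+\tfrac\lambda2\Ang{M^w}_\tau=\lambda\log\Ex(M^{w;u})_\tau .
\end{equation}
Let $N^u_t=\E^u[C^u\mid\F_t]-\E^u[C^u\mid\F_0]$ and write $N^u=M^{G^u}$. The integrand $G^u$ vanishes after $\tau$. Set
\begin{align*}
 \Gamma(u)^2&=\sup_\sigma\big\|\operatorname{Var}^u(C^u\mid\F_\sigma)\big\|_{L^\infty}
 =\sup_\sigma\Big\|\E^u\Big[\int_\sigma^\tau|G_t^u|^2\ud t\,\Big|\,\F_\sigma\Big]\Big\|_{L^\infty},\\
 \kappa(u)&=\inf\Big\{\frac{D^2\Phi(u)(v,v)}{\E^u\Ang{M^v}_\tau}\ :\ v\in V,\ \E^u\Ang{M^v}_\tau>0\Big\},
\end{align*}
where $\sigma$ ranges over the stopping times with $\sigma\leq\tau$. Thus $\Gamma(u)\in[0,\infty]$ is the $\mathrm{BMO}_2$ norm of $N^u$, and the Hessian at $u$ is nonnegative exactly when $\kappa(u)\geq0$. We localise with the stopping times
\[
 \rho_R=\tau\wedge R\wedge\inf\{t:|N^u_t|\geq R\},
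\]
which increase to $\tau$ as $R\to\infty$.

\begin{lemma}\label{lem:hess}
Let Assumption~\ref{as:tail} hold and let $u\in U$. Let $\rho\leq\tau$ be a stopping time with $\E^u\Ang{N^u}_\rho<\infty$, and let $v\in V$ vanish on $(\rho,\tau]$. Then
\[
 D\Phi(u)v=\E^u\int_0^\tau v_t\cdot G^u_t\ud t,\qquad
 D^2\Phi(u)(v,v)=\E^u\int_0^\tau\big(\lambda|v_t|^2+2M^v_t\,v_t\cdot G_t^u\big)\ud t .
\]
\end{lemma}

\begin{proof}
Stop all processes at $\tau$, and put $M=M^v$ and $K=M^2-\Ang M=2\int M\ud M$. Since $\E^u[\tau^2]<\infty$, the Burkholder--Davis--Gundy inequalities show that $M$, $K$ and $M^u$ are bounded in $L^2$, and that $\int\Ang{M^u,M}\ud M$ is a uniformly integrable martingale. Hence $\E^u[M^u_\tau M_\tau]=\E^u\Ang{M^u,M}_\tau$ and
\[
 \E^u[M^u_\tau K_\tau]=2\E^u\int_0^\tau M\ud\Ang{M^u,M}=2\E^u[M_\tau\Ang{M^u,M}_\tau].
\]
So \eqref{eq:formula} becomes $D\Phi(u)v=\E^u[C^uM_\tau]$ and $D^2\Phi(u)(v,v)=\lambda\E^u\Ang M_\tau+\E^u[C^uK_\tau]$, where both products are integrable.

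Let $L$ be $M$ or $K$. Since $L_\tau=L_\rho$, conditioning on $\F_\rho$ gives
\[
 \E^u[C^uL_\tau]=\E^u\big[(\E^u[C^u\mid\F_0]+N^u_\rho)L_\rho\big].
\]
The product $N^u_\rho L_\rho$ is integrable, with mean $\E^u\Ang{N^u,L}_\rho$. The other product is therefore integrable too, and its mean is zero because $\E^u[L_\rho\mid\F_0]=0$.
\end{proof}

If $\Gamma(u)<\infty$, we may take $\rho=\tau$, and the lemma holds for all $v\in V$.

In the next two examples $d=1$, $f=1$, $g=0$, $X_0=0$ and $u=0$. Thus $X$ is a Brownian motion and $C^0=\phi$. In both, $\tau$ has an exponential moment, because a decrease of $X$ by $2$ over a unit time interval forces stopping. Also $\phi\in L^2$, so Lemma~\ref{lem:exp} yields Assumption~\ref{as:tail} on a neighbourhood of $0$.

\begin{example}\label{ex:exit}
Let $\tau$ be the exit time from $(-1,1)$ and let $\phi=\tau$. The hypotheses of \cite[Theorem 4.10(ii)]{Lie} hold on all of $V$. For a constant control $h$ we have $h\,\E^h[\tau]=\E^h[X_\tau]=\tanh h$, so
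\begin{equation}\label{eq:tanh}
 \Phi(h)=\Big(1+\frac{\lambda h^2}2\Big)\frac{\tanh h}{h}=1+\Big(\lambda-\frac23\Big)\frac{h^2}2+O(h^4).
\end{equation}
Hence $\Phi$ is not convex when $\lambda<2/3$. As $\E^0[\tau]=1$, we also get $\kappa(0)\leq\lambda-2/3$.

For $t\leq\tau$ we have $N^0_t=t-X_t^2$, $G^0_t=-2X_t$ and $\E^0[\int_t^\tau4X_r^2\ud r\mid\F_t]=\frac23(1-X_t^4)$. Thus $\Gamma(0)^2=2/3$. For $M=M^v$, It\^o's formula applied to $X^2M^2$ gives
\[
 \E^0\Ang M_\tau=\E^0[X_\tau^2M_\tau^2]=\E^0\int_0^\tau(X^2v^2+M^2+4XMv)\ud t .
\]
Together with Lemma~\ref{lem:hess}, this yields
\[
 D^2\Phi(0)(v,v)=\Big(\lambda-\frac23\Big)\E^0\Ang M_\tau+\frac23\,\E^0\int_0^\tau(M-Xv)^2\ud t .
\]
Therefore $\kappa(0)=\lambda-2/3=\lambda-\sqrt{2/3}\,\Gamma(0)$.
\end{example}

The second example and the proof of the main theorem both use the polynomial
\begin{equation}\label{eq:eta}
 \eta(x)=\tfrac16\big(4x-x^4-\tfrac{31}{16}\big).
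\end{equation}
It satisfies $\eta'(x)=\frac23(1-x^3)$ and $\eta''(x)=-2x^2$, and it increases from $\eta(\frac12)=0$ to $\eta(1)=\frac{17}{96}$.

\begin{example}\label{ex:draw}
Let $S_t=\max_{r\leq t}X_r$ and $Y=1+X-S$. Let $\tau=\inf\{t:Y_t=\frac12\}$ and $\phi=\tau/2-X_\tau$. The measure $\ud S$ is carried by $\{Y=1\}$. It\^o's formula for $Y^2/2$ gives $\phi=\frac18-\int_0^\tau Y\ud X$, so $G^0=-Y$ on $[0,\tau]$. It\^o's formula for $\eta(Y)$ gives $\E^0[\int_t^\tau Y_r^2\ud r\mid\F_t]=\eta(Y_t)$ for $t\leq\tau$. Thus $\Gamma(0)^2=17/96$.

We use the classical fact that $\mu^0(S_\tau\geq x)=e^{-2x}$ for $x\geq0$ \cite{Leh}. Let $\tau_R=\tau\wedge\inf\{t:S_t\geq R\}$ and $v=e^S\one_{[0,\tau_R]}$. Up to $\tau_R$, the process $M^v$ is the Az\'ema--Yor martingale $Ye^S-1$. Hence
\[
 \E^0\Ang{M^v}_\tau=\int_0^R\tfrac14e^{2x}\cdot2e^{-2x}\ud x+e^{2R}e^{-2R}-1=\frac R2 .
\]
The process $e^{2S}\eta(Y)$ has mean $\eta(1)$ both at time $0$ and at time $\tau_R$. By It\^o's formula,
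\[
 \E^0\int_0^{\tau_R}Y^2e^{2S}\ud t=2\eta(1)\,\E^0\int_0^{\tau_R}e^{2S}\ud S=\frac{17R}{48}.
\]
The Cauchy--Schwarz inequality then gives $\E^0\int_0^{\tau_R}Ye^S\ud t=O(\sqrt R)$, and so
\[
 \E^0\int_0^\tau2M^v\,v\,G^0\ud t=-2\E^0\int_0^{\tau_R}(Ye^S-1)Ye^S\ud t=-\frac{17R}{24}+O(\sqrt R).
\]
Dividing by $R/2$ and letting $R\to\infty$, we obtain $\kappa(0)\leq\lambda-17/12=\lambda-\sqrt{34/3}\,\Gamma(0)$.
\end{example}

The main theorem shows that these two examples are the extreme cases.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:tail} hold.
\begin{enumerate}
\item[(i)] For every $\lambda\geq0$ and $u\in U$,
\begin{equation}\label{eq:main}
 \lambda-\sqrt{\tfrac{34}3}\;\Gamma(u)\ \leq\ \kappa(u)\ \leq\ \lambda-\sqrt{\tfrac23}\;\Gamma(u).
\end{equation}
In particular, $\kappa(u)=-\infty$ if and only if $\Gamma(u)=\infty$. Equality holds on the left in Example~\ref{ex:draw} and on the right in Example~\ref{ex:exit}.
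\item[(ii)] If $\lambda>0$ and $\kappa(u)\geq0$, then $\Phi(u)\leq\inf_U\Phi+\lambda$.
\item[(iii)] Let $\lambda>0$ and $u^*\in U$. The conditions $D\Phi(u^*)=0$, $\Gamma(u^*)=0$ and $\kappa(u^*)=\lambda$ are equivalent. If they hold, then
\begin{equation}\label{eq:gap}
 \Phi(u)=\Phi(u^*)+\frac\lambda2\,\E^u\int_0^\tau|u_t-u_t^*|^2\ud t,\qquad u\in U.
\end{equation}
Thus $\Phi$ has at most one critical point in $U$ up to equivalence, and such a point minimises $\Phi$ over $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
When $u$ is fixed we omit it from $\E^u$, $N^u$, $G^u$ and $\Gamma(u)$.

\emph{The left inequality in \eqref{eq:main}.} We may assume $\Gamma<\infty$. The process $y_t=\E[\Ang N_\infty\mid\F_t]-\Ang N_t$ is continuous, takes values in $[0,\Gamma^2]$, and satisfies $\ud y=\ud M^\ell-|G|^2\ud t$ for some predictable $\ell$. Choose $c>0$ with $c^2\eta(1)>\Gamma^2$, where $\eta$ is given by \eqref{eq:eta}. Define a smooth positive function $\Psi$ on $[0,c^2\eta(1))$ by
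\[
 \Psi\big(c^2\eta(x)\big)=c\,\frac{x^3+2}{3x},\qquad \tfrac12\leq x<1 .
\]
At the point $c^2\eta(x)$ its derivatives are
\[
 \Psi'=-\frac1{cx^2}<0,\qquad \Psi''=\frac{3}{c^3x^3(1-x^3)}>0 .
\]
Hence $\Psi\leq\Psi(0)=17c/12$, and
\begin{equation}\label{eq:ode}
 \frac1{|\Psi'|}+\frac{2(\Psi')^2}{\Psi''}=cx^2+\frac{2c(1-x^3)}{3x}=\Psi .
\end{equation}
Let $v\in V$ and $M=M^v$. By It\^o's formula, the drift of $\Psi(y)M^2$ equals
\begin{align*}
 &\Psi|v|^2+2\Psi'M\,v\cdot\ell+\tfrac12\Psi''M^2|\ell|^2+|\Psi'|M^2|G|^2\\
 &\qquad\geq\Big(\Psi-\frac{2(\Psi')^2}{\Psi''}\Big)|v|^2+|\Psi'|M^2|G|^2
 =\frac{|v|^2}{|\Psi'|}+|\Psi'|M^2|G|^2\geq2|M\,v\cdot G| .
\end{align*}
Here we completed the square in $M\ell$ and then used \eqref{eq:ode}. Since $M_0=0$, localisation and monotone convergence give
\[
 \E\int_0^\tau2|M\,v\cdot G|\ud t\leq\frac{17c}{12}\,\E\Ang M_\tau .
\]
As $c$ decreases to $\sqrt{96/17}\,\Gamma$, the factor $17c/12$ tends to $\sqrt{34/3}\,\Gamma$. The claim follows from Lemma~\ref{lem:hess}.

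\emph{The right inequality in \eqref{eq:main}.} If $\Gamma=0$, then $\kappa(u)=\lambda$ by Lemma~\ref{lem:hess}. Otherwise, take a stopping time $\sigma\leq\tau$, an event $A\in\F_\sigma$ and $R>0$, and set
\[
 \widetilde G=G\,\one_A\one_{(\sigma,\rho_R]}\one_{\{|G|\leq R\}},\qquad p=\mu^u(A),\qquad q=\E\int_0^\tau|\widetilde G|^2\ud t .
\]
We consider only choices with $q>0$. The supremum of $q/p$ over these choices is $\Gamma^2$.

We would like a direction $v$ with $M^vv=-\widetilde G/3$, as holds for a constant $v$ in Example~\ref{ex:exit} without the truncation. This equation is singular at $M^v=0$, so we regularise it. For $\varepsilon>0$ let $b(x)=1/(3\max\{|x|,\varepsilon\})$, and define $M$ by
\[
 M_0=0,\qquad \ud M_t=-\theta_t\,b(M_t)\ud M^{\widetilde G}_t .
\]
Here $\theta=1$ until $M$ reaches $-\varepsilon$, then $\theta=-1$ until $M$ reaches $\varepsilon$, and so on. Between switches, the equation has a bounded Lipschitz coefficient and hence a unique adapted solution. The switching times do not accumulate, since a stochastic integral with bounded integrand cannot cross $[-\varepsilon,\varepsilon]$ infinitely often in finite time. Thus $M=M^v$ with $v=-\theta\,b(M)\widetilde G\in V$.

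On $\{|M|>\varepsilon\}$ we have $\theta=\operatorname{sgn}M$, so $M\,v\cdot G=-\frac13|\widetilde G|^2$. On $\{|M|\leq\varepsilon\}$ we have $M\,v\cdot G\leq\frac13|\widetilde G|^2$ and $|\widetilde G|^2=9\varepsilon^2|v|^2$. In both cases,
\begin{equation}\label{eq:test}
 2M\,v\cdot G\leq-\tfrac23|\widetilde G|^2+12\varepsilon^2|v|^2,\qquad M^2|v|^2\leq\tfrac19|\widetilde G|^2 .
\end{equation}
The second inequality gives $\E[M_\tau^4]=6\E\int_0^\tau M^2|v|^2\ud t\leq2q/3$. Since $M$ vanishes outside $A$, the Cauchy--Schwarz inequality yields
\[
 0<\E\Ang M_\tau=\E[M_\tau^2;A]\leq\sqrt{2pq/3}.
\]
By Lemma~\ref{lem:hess} with $\rho=\rho_R$ and the first inequality in \eqref{eq:test},
\[
 \kappa(u)\leq\lambda+12\varepsilon^2-\frac{2q/3}{\E\Ang M_\tau}\leq\lambda+12\varepsilon^2-\sqrt{\frac{2q}{3p}} .
\]
Letting $\varepsilon\to0$ and taking the supremum of $q/p$ proves \eqref{eq:main}. The equality cases follow from the computations in the two examples.

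\emph{Part (ii).} Lemma~\ref{lem:laplace} below shows that $\kappa(u)\geq0$ implies $\log\E^u[e^{-N^u_\tau/\lambda}\mid\F_0]\leq1$. Let $u'\in U$. By \eqref{eq:girsanov} and \eqref{eq:shift}, $\E^{u'}[e^{-C^{u'}/\lambda}\mid\F_0]=\E^u[e^{-C^u/\lambda}\mid\F_0]$. Jensen's inequality gives
\[
 \E^{u'}[C^{u'}\mid\F_0]\geq-\lambda\log\E^u[e^{-C^u/\lambda}\mid\F_0]\geq\E^u[C^u\mid\F_0]-\lambda .
\]
The two laws agree on $\F_0$, so $\Phi(u')\geq\Phi(u)-\lambda$.

\emph{Part (iii).} Work at $u^*$. If $D\Phi(u^*)=0$, apply Lemma~\ref{lem:hess} with $v=G\one_{[0,\rho_R]}\one_{\{|G|\leq R\}}$ and let $R\to\infty$. This gives $G=0$, that is, $\Gamma(u^*)=0$. The same lemma gives the converse, and \eqref{eq:main} shows that $\Gamma(u^*)=0$ is equivalent to $\kappa(u^*)=\lambda$. In this case $C^{u^*}$ agrees almost surely with an $\F_0$-measurable variable, so $\E^u[C^{u^*}]=\Phi(u^*)$ for all $u\in U$. Taking $\E^u$ in \eqref{eq:shift}, with base point $u^*$ and $w=u-u^*$, gives \eqref{eq:gap}. Any two critical points therefore have the same cost, and \eqref{eq:gap} shows that they are equivalent.
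\end{proof}

Thus the Hessian at $u$ is nonnegative if $\Gamma(u)^2\leq\frac3{34}\lambda^2$, and it has a negative direction if $\Gamma(u)^2>\frac32\lambda^2$. The two examples show that neither threshold can be improved. Part (a) of the next result should be compared with \cite[Proposition 4.5]{Lie}, which asserts that $J_\phi$ is strictly convex.

\begin{corollary}
Let Assumption~\ref{as:tail} hold.
\begin{enumerate}
\item[(a)] Unless $\phi$ agrees almost surely with an $\F_0$-measurable variable, the Hessian of $J_\phi$ is indefinite at every point of $U$.
\item[(b)] If $\lambda>0$ and $U=V$, then $\Phi$ is not convex on $V$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\lambda=0$, note that $\Gamma(u)>0$, and apply \eqref{eq:main} to $\phi$ and to $-\phi$. For (b), suppose that $\Phi$ is convex on $V$. It is bounded above by Theorem~\ref{thm:main}(ii), and hence constant. Then $D\Phi=0$ and $\kappa=0$, contrary to Theorem~\ref{thm:main}(iii).
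\end{proof}

\section{Application to first exit control problems}\label{sec:app}

Let $\tau$ be the first exit time from a bounded open set $\mathcal O\subset\R^d$, with $X_0\in\mathcal O$. In this section $f$ and $g$ are bounded, $ff^\top$ is uniformly positive definite, $\lambda>0$, and
\[
 \phi=\int_0^\tau k_{\mathrm{run}}(t,X_t)\ud t+k_{\mathrm{term}}(\tau,X_\tau),\qquad 0\leq k_{\mathrm{run}}\leq a,\quad |k_{\mathrm{term}}|\leq b,
\]
for measurable cost functions and constants $a,b$. Define
\[
 \Theta(r)=\sup\big\{\|\E^u[\tau-\sigma\mid\F_\sigma]\|_{L^\infty}:\ \|u\|\leq r,\ \sigma\leq\tau\text{ a stopping time}\big\}.
\]
This number is finite: for large $\gamma$, the drift of the bounded process $\exp(\gamma X^1_{t\wedge\tau})$ has a positive lower bound before $\tau$, uniformly over $\|u\|\leq r$. Markov's inequality on successive intervals of length $2\Theta(r)$ then shows that $\tau$ has an exponential tail. So we may take $U=V$, and $\Phi$ is real analytic on $V$ by Theorem~\ref{thm:smooth}.

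\begin{corollary}\label{cor:exit}
In this setting, let $\mathcal C\subset\{u\in V:\|u\|\leq r\}$ be convex and let $\Theta=\Theta(r)$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\Phi$ has a minimiser $u^*$ over $V$, and $\Theta\|u-u^*\|^2\leq1/16$ for all $u\in\mathcal C$.
\item[(b)] $\Theta r^2\leq1/64$ and $\lambda\geq7(\Theta a+b)$.
\end{enumerate}
Then $\kappa\geq\lambda/20$ on $\mathcal C$. In particular, $\Phi$ is strictly convex on $\mathcal C$ once equivalent controls are identified.
\end{corollary}

\begin{proof}
Fix $u\in\mathcal C$ and a stopping time $\sigma\leq\tau$. Suppose that $A_t=\int_0^th_r\ud r$ with $h$ predictable and $0\leq h\leq c$. For $t\leq\tau$ put $y_t=\E^u[A_\tau-A_t\mid\F_t]\leq c\Theta$. Then
\[
 \operatorname{Var}^u(A_\tau\mid\F_\sigma)=2\E^u\Big[\int_\sigma^\tau y\ud A\,\Big|\,\F_\sigma\Big]-y_\sigma^2\leq2c\Theta y_\sigma-y_\sigma^2\leq(c\Theta)^2 .
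\]
Also $\operatorname{Var}^u(M^w_\tau\mid\F_\sigma)\leq\Theta\|w\|^2$. We combine these bounds using the triangle inequality for conditional standard deviations. In case (a), Theorem~\ref{thm:main}(iii) and \eqref{eq:shift} give $\Gamma(u)\leq\lambda(\frac14+\frac1{32})=\frac9{32}\lambda$. In case (b), \eqref{eq:cost} gives $\Gamma(u)\leq\Theta a+b+\lambda(\frac18+\frac1{128})\leq\frac9{32}\lambda$. Since $\frac9{32}\sqrt{34/3}<\frac{19}{20}$, the claim follows from \eqref{eq:main}.
\end{proof}

\paragraph{Finite-dimensional approximation.} The method of \cite{HS} minimises $\Phi$ over the span of finitely many feedback controls. Corollary~\ref{cor:exit} applies to the intersection of this span with either ball. Outside these regimes the restricted problem can have several solutions. For $0<\lambda<2/3$, the function \eqref{eq:tanh} is even, tends to infinity and has a strict local maximum at $0$, so it has at least two minimisers.

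\paragraph{Detecting nonconvexity.} Suppose that $X_0$ is deterministic. By Theorem~\ref{thm:main}(i), the inequality $\operatorname{Var}^u(C^u)>\frac32\lambda^2$ implies that the Hessian at $u$ has a negative direction. This variance can be estimated from the samples used to estimate $\Phi(u)$. The direction that we construct depends on the path, and we do not claim that it can be chosen in feedback form. Likewise, Theorem~\ref{thm:main}(ii) requires nonnegativity of the Hessian on all of $V$.

\section{Proofs}\label{sec:proofs}

We first show that the tail conditions hold uniformly on balls. The proof uses a countable version of the mixture formula in \cite{BCRW}.

\begin{lemma}\label{lem:mix}
Let $\mathcal B\subset U$ be a closed ball, and let $\xi\geq0$ be $\F_\tau$-measurable.
\begin{enumerate}
\item[(a)] If $J_\xi$ is finite on $\mathcal B$, then it is bounded on $\mathcal B$.
\item[(b)] If $\xi$ satisfies $(\mathrm T_s)$, then $\sup_{u\in\mathcal B}\sup_{t\geq0}(1+t)^{s/2}\E^u[\xi;\tau\geq t]<\infty$.
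\item[(c)] If $\xi$ satisfies $(\mathrm T_\omega)$, then $\sup_{u\in\mathcal B}\E^u[\xi e^{c\tau}]<\infty$ for some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal B$ have centre $u_0$ and radius $r$, and let $u_1,u_2,\ldots\in\mathcal B$. Under $\mu^{u_0}$, put $Z^k=\Ex(M^{u_k-u_0})$. Since $\E^{u_0}[(Z^k_t)^2]\leq e^{r^2t}$, the series $Z=\sum_{k\geq1}2^{-k}Z^k$ converges as a square integrable martingale on bounded intervals. It satisfies $Z_0=1$ and
\[
 \ud Z=Z\ud M^v,\qquad v=Z^{-1}\sum_{k\geq1}2^{-k}Z^k(u_k-u_0).
\]
Hence $\bar u=u_0+v$ lies in $\mathcal B$, and $\mu^{\bar u}=\sum_k2^{-k}\mu^{u_k}$ on $\F_\tau$.

If the supremum in (a) or (b) is infinite, choose $u_k$ at which the quantity in question exceeds $4^k$. That quantity is then infinite at $\bar u$, a contradiction. If (c) fails, choose $u_k$ with $\E^{u_k}[\xi e^{\tau/k}]\geq4^k$. Then $\E^{\bar u}[\xi e^{\tau/k}]\geq2^k$ for all $k$, which contradicts $(\mathrm T_\omega)$ at $\bar u$.
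\end{proof}

We shall use the following fact \cite[\S8]{Muj}. If a function on an open subset of a complex Banach space is locally bounded and holomorphic along complex lines, then it is Fr\'echet holomorphic, and it is locally the sum of its Taylor series.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(i)]
Let $\xi=|\phi|+\lambda\tau$. Fix $u_0\in U$ and $0<\varepsilon<1$ such that $U$ contains the closed ball of radius $2\varepsilon$ about $u_0$. For $z=a+ib$ with $a,b\in V$, $\|a-u_0\|<2\varepsilon$ and $\|b\|<1$, define under $\mu^{u_0}$
\[
 I(z)=\Ex(M^{z-u_0})_\tau\Big(\phi+\frac\lambda2\int_0^\tau z_t\cdot z_t\ud t\Big),
\]
where the dot product and the bracket are extended complex bilinearly. For real $z$ we have $\E^{u_0}[I(z)]=\Phi(z)$. The identity $|\Ex(M^{z-u_0})_\tau|=\Ex(M^{a-u_0})_\tau\exp(\frac12\Ang{M^b}_\tau)$ gives
\begin{equation}\label{eq:complex}
 \E^{u_0}[|I(z)|;A]\leq c_0\,\E^a\big[\xi e^{\|b\|^2\tau/2};A\big],\qquad A\in\F_\tau,
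\end{equation}
with $c_0$ depending only on $\|u_0\|$.

Suppose that $s$ is a noninteger. Let $A_0=\{\tau<1\}$, $A_j=\{4^{j-1}\leq\tau<4^j\}$ for $j\geq1$, and $\Phi_j(z)=\E^{u_0}[I(z);A_j]$. By \eqref{eq:complex} and Lemma~\ref{lem:mix}(b),
\begin{equation}\label{eq:piece}
 \E^{u_0}[|I(z)|;A_j]\leq c\,2^{-js}\exp\big(4^j\|b\|^2/2\big),
\end{equation}
with $c$ independent of $z$ and $j$. Along a complex line, $I$ is almost surely an entire function. By \eqref{eq:piece}, Cauchy's formula and Fubini's theorem, $\Phi_j$ is holomorphic along complex lines and may be differentiated there under the expectation. Since $\Phi_j$ is bounded, it is Fr\'echet holomorphic.

Let $u,v\in V$ with $\|u-u_0\|<\varepsilon$ and $\|v\|\leq1$. Cauchy's formula on the circle $|\zeta|=\varepsilon2^{-j}$ and \eqref{eq:piece} give
\begin{equation}\label{eq:cauchy}
 \E^{u_0}\Big[\big|\partial_\zeta^nI(u+\zeta v)|_{\zeta=0}\big|;A_j\Big]\leq c\,e^{1/2}\,n!\,\varepsilon^{-n}\,2^{j(n-s)},\qquad n\geq0 .
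\end{equation}
By polarisation, $\|D^n\Phi_j(u)\|\leq c_n'2^{j(n-s)}$. Hence $\Phi=\sum_j\Phi_j$ converges uniformly on the ball of radius $\varepsilon$, together with its derivatives of order less than $s$. For $n=\lfloor s\rfloor$ and $u,u'$ in this ball,
\[
 \|D^n\Phi(u)-D^n\Phi(u')\|\leq c'\sum_{j\geq0}2^{j(n-s)}\min\{1,2^j\|u-u'\|\}\leq c''\|u-u'\|^{s-n}.
\]
Thus $\Phi\in C^s(U)$. Next, \eqref{eq:base} gives
\[
 I(u+\zeta v)=\Ex(M^{u-u_0;u_0})_\tau\,\Ex(\zeta M^{v;u})_\tau\Big(\phi+\tfrac\lambda2\Ang{M^u}_\tau+\lambda\zeta\Ang{M^u,M^v}_\tau+\tfrac\lambda2\zeta^2\Ang{M^v}_\tau\Big).
\]
Differentiating by Leibniz's rule and summing over $j$, as \eqref{eq:cauchy} permits, we obtain \eqref{eq:formula}. Applying \eqref{eq:cauchy} with $(\xi,0)$ in place of $(\phi,\lambda)$ shows that $\E^u[\xi|H^v_n|]<\infty$ for $n<s$. So each term of \eqref{eq:formula} is integrable.

If $s=\omega$, then Lemma~\ref{lem:mix}(c) and \eqref{eq:complex} bound $\E^{u_0}|I(z)|$ uniformly for small $\|b\|$. As before, $z\mapsto\E^{u_0}[I(z)]$ is holomorphic near $u_0$, so $\Phi$ is real analytic. Formula \eqref{eq:formula} holds for all $n$, because $(\mathrm T_\omega)$ implies every $(\mathrm T_s)$.
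\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(ii)]
Sufficiency follows from part (i) with $\lambda=0$. For necessity, fix $u\in U$. We first treat the $C^s$ case with $s$ real and the $n$ times differentiable case together, putting $s=n$ in the latter. Let $m=\lceil s\rceil$, and choose $\varepsilon>0$ such that $U$ contains the closed ball of radius $m\varepsilon$ about $u$. For $\|v\|\leq\varepsilon$ and bounded $\F_\tau$-measurable $\chi$,
\[
 \sum_{k=0}^m(-1)^{m-k}\binom mkJ_{\chi\xi}(u+kv)=\E^u[\chi\xi\Delta_v],\qquad
 \Delta_v:=\sum_{k=0}^m(-1)^{m-k}\binom mk\Ex(kM^v)_\tau .
\]
By Taylor's theorem, $J_{\chi\xi}(u+v)$ is a polynomial in $v$ of degree less than $m$, plus $O(\|v\|^s)$ as $v\to0$. The $m$-th difference annihilates the polynomial. Using Lemma~\ref{lem:mix}(a) for $v$ away from $0$, we see that $\|v\|^{-s}\E^u[\chi\xi\Delta_v]$ is bounded on $0<\|v\|\leq\varepsilon$ for each $\chi$. The uniform boundedness principle on $L^\infty(\F_\tau,\mu^u)$ yields a constant $c$ with
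\begin{equation}\label{eq:diff}
 \E^u[\xi|\Delta_v|]\leq c\|v\|^s,\qquad\|v\|\leq\varepsilon .
\end{equation}

Let $t\geq\varepsilon^{-2}$, $h\in[0,1]$ and $v=ht^{-1/2}\nu\one_{[0,t]}$. On $\{\tau\geq t\}$ we have $\Delta_v=F(h,\beta_t/\sqrt t)$, where
\[
 F(h,x)=\sum_{k=0}^m(-1)^{m-k}\binom mke^{khx-k^2h^2/2}.
\]
For each $x$, the function $F(\cdot,x)$ is entire and tends to $(-1)^m$ as $h\to+\infty$. So the continuous function $x\mapsto\int_0^1|F(h,x)|\ud h$ is positive. By Fatou's lemma, its lower limit as $x\to\pm\infty$ is at least $1$. Its infimum $\delta$ is therefore positive. Integrating \eqref{eq:diff} over $h$ gives $\delta\,\E^u[\xi;\tau\geq t]\leq ct^{-s/2}$, which proves $(\mathrm T_s)$.

Now suppose that all the $J_\psi$ are analytic. We have just shown that every $(\mathrm T_s)$ holds. By part (i), $\xi H^\nu_n$ is integrable and $D^nJ_{\chi\xi}(u)(\nu,\dots,\nu)=\E^u[\chi\xi H_n^\nu]$ for all $n$. By analyticity, the closed, convex and symmetric sets
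\[
 \big\{\chi:\ |\E^u[\chi\xi H^\nu_n]|\leq k^{n+1}n!\ \text{ for all }n\geq0\big\},\qquad k\in\mathbb N,
\]
cover $L^\infty(\F_\tau,\mu^u)$. By Baire's theorem one of them contains a ball about $0$. Hence $\E^u[\xi|H_n^\nu|]\leq ck^nn!$ for some $c,k$ and all $n$. For $0<h<1/k$, we conclude that
\[
 \E^u\big[\xi e^{h^2\tau/2}\big]=\E^u\Big[\xi\Big|\sum_{n\geq0}\frac{(ih)^n}{n!}H_n^\nu\Big|\Big]\leq\frac{c}{1-hk}<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $\|v\|^2<c/12$ and $\rho=\tau\wedge t$. The identity $\Ex(M^v)^2=\Ex(4M^v)^{1/2}e^{3\Ang{M^v}}$ and the Cauchy--Schwarz inequality give
\[
 \E^u\big[e^{c\rho/4}\Ex(M^v)_\rho^2\big]\leq\E^u\big[e^{(c/2+6\|v\|^2)\tau}\big]^{1/2}\leq\E^u[e^{c\tau}]^{1/2}.
\]
So $\Ex(M^v)$ stopped at $\tau$ is bounded in $L^2$, and \eqref{eq:girsanov} gives $\mu^{u+v}(\tau<\infty)=1$. With $\xi=|\phi|+\tau$, Fatou's lemma and the Cauchy--Schwarz inequality yield $\E^{u+v}[\xi e^{c\tau/8}]\leq\E^u[\xi^2]^{1/2}\E^u[e^{c\tau}]^{1/4}<\infty$.
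\end{proof}

The last lemma is the estimate used in Theorem~\ref{thm:main}(ii). We do not claim that its constant is optimal.

\begin{lemma}\label{lem:laplace}
Let Assumption~\ref{as:tail} hold, let $\lambda>0$, and let $u\in U$ satisfy $\kappa(u)\geq0$. Then $\log\E^u[e^{-N^u_\tau/\lambda}\mid\F_0]\leq1$ almost surely.
\end{lemma}

\begin{proof}
Write $\E=\E^u$, and let $N$ be the bounded martingale $N^u_{\cdot\wedge\rho_R}/\lambda$. By Fatou's lemma it suffices to prove $\log\E[e^{-N_\infty}\mid\F_0]\leq1$. For a martingale $M$ that is bounded in $L^4$ and has $M_0=0$, set
\[
 Q(M)=\E\Big[M_\infty^2+2\int_0^\infty M\ud\Ang{M,N}\Big]=\E\big[M_\infty^2+N_\infty(M_\infty^2-\Ang M_\infty)\big].
\]
Suppose that $M=M^v$, where $v\in V$ vanishes after a deterministic time. Then $Q(M)\geq Q(M_{\cdot\wedge\rho_R})\geq0$, by Lemma~\ref{lem:hess} and $\kappa(u)\geq0$. By martingale representation, such martingales are dense in the $L^2$-bounded martingales that start at $0$. The last expression for $Q$ is continuous in the $L^2$ norm of $M_\infty$. Hence $Q(M)\geq0$ for every bounded martingale with $M_0=0$.

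Let $Z_t=\E[e^{-N_\infty}\mid\F_t]$, which is bounded and bounded away from $0$. Since $Z_0\neq0$, we multiply it by a random sign generated in a short time. Let $A\in\F_0$, $\sigma=\inf\{t:|\beta_t|=\varepsilon\}$ and
\[
 M_t=\one_A\,\varepsilon^{-1}\beta_{t\wedge\sigma}\,(Z_0+Z_t-Z_{t\wedge\sigma}).
\]
This is a bounded martingale with $M_0=0$. We have $\E[\sigma]=\varepsilon^2$, and $\sigma$ decreases to $0$ as $\varepsilon\to0$. By the Kunita--Watanabe inequality,
\[
 \Big|\E\int_0^\sigma M\ud\Ang{M,N}\Big|\leq\|Z_0\|_{L^\infty}^2\,\varepsilon^{-1}\E[\sigma]^{1/2}\,\E[\Ang N_\sigma]^{1/2}\longrightarrow0 .
\]
After $\sigma$, the factor $\varepsilon^{-1}\beta_\sigma=\pm1$ enters $Q(M)$ only through its square. Dominated convergence therefore turns $Q(M)\geq0$ into
\begin{equation}\label{eq:QZ}
 \E\Big[Z_\infty^2+2\int_0^\infty Z\ud\Ang{Z,N};A\Big]\geq0 .
\end{equation}

The bounded process $r=N+\log Z$ is nonnegative by Jensen's inequality, and $r_\infty=0$. By It\^o's formula,
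\[
 Z^2r-\int_0^\cdot\big(r+\tfrac32\big)\ud\Ang Z-2\int_0^\cdot Z\ud\Ang{Z,N}
\]
is an $L^2$-bounded martingale. Using this and $\E[Z_\infty^2;A]=\E[Z_0^2+\Ang Z_\infty;A]$, we can rewrite \eqref{eq:QZ} as
\[
 \E[Z_0^2(1-r_0);A]\geq\E\Big[\int_0^\infty\big(r+\tfrac12\big)\ud\Ang Z;A\Big]\geq0 .
\]
Since $A\in\F_0$ is arbitrary, $\log Z_0=r_0\leq1$ almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCRW} Y.~Bai, L.-P.~Chaintron, Z.~Ren and S.~Wang, \emph{Convex geometry of diffusion laws and gradient flows for stochastic control}, arXiv:2610.03487 (2026).

\bibitem{BB} R.~Ba\~nuelos and A.~G.~Bennett, \emph{Paraproducts and commutators of martingale transforms}, Proc. Amer. Math. Soc. \textbf{103} (1988).

\bibitem{Fournie} E.~Fourni\'e, J.-M.~Lasry, J.~Lebuchoux, P.-L.~Lions and N.~Touzi, \emph{Applications of Malliavin calculus to Monte Carlo methods in finance}, Finance Stoch. \textbf{3} (1999).

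\bibitem{HS} C.~Hartmann and C.~Sch\"utte, \emph{Efficient rare event simulation by optimal nonequilibrium forcing}, J. Stat. Mech. Theory Exp. (2012), P11004.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit theorems for stochastic processes}, 2nd ed., Springer, 2003.

\bibitem{KLP} P.~Koltai, H.~C.~Lie and M.~Plonka, \emph{Fr\'echet differentiable drift dependence of Perron--Frobenius and Koopman operators for non-deterministic dynamics}, Nonlinearity \textbf{32} (2019), arXiv:1805.06719.

\bibitem{KS} V.~Kova\v{c} and K.~A.~\v{S}kreb, \emph{Bellman functions and $L^p$ estimates for paraproducts}, arXiv:1609.02895 (2016).

\bibitem{Leh} J.~P.~Lehoczky, \emph{Formulas for stopped diffusion processes with stopping times based on the maximum}, Ann. Probab. \textbf{5} (1977).

\bibitem{Liang} V.~Liang, \emph{Taylor expansions for first-passage time distributions of Brownian motion with moving boundaries}, arXiv:2611.25833 (2026).

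\bibitem{Lie} H.~C.~Lie, \emph{Fr\'echet derivatives of expected functionals of solutions to stochastic differential equations}, arXiv:2106.09149 (2021).

\bibitem{Muj} J.~Mujica, \emph{Complex analysis in Banach spaces}, North-Holland, 1986.

\bibitem{NT} F.~Nazarov and S.~Treil, \emph{The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis}, St. Petersburg Math. J. \textbf{8} (1997).

\bibitem{NR} N.~N\"usken and L.~Richter, \emph{Solving high-dimensional Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space}, Partial Differ. Equ. Appl. \textbf{2} (2021).

\bibitem{Os} A.~Os\c{e}kowski, \emph{On the best constant in the martingale version of Fefferman's inequality}, Bernoulli \textbf{26} (2020), 1912--1926.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous martingales and Brownian motion}, 3rd ed., Springer, 1999.

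\bibitem{RQRS} E.~Ribera Borrell, J.~Quer, L.~Richter and C.~Sch\"utte, \emph{Improving control based importance sampling strategies for metastable diffusions via adapted metadynamics}, SIAM J. Sci. Comput. \textbf{46} (2024).

\bibitem{RRS} E.~Ribera Borrell, L.~Richter and C.~Sch\"utte, \emph{Reinforcement learning with random time horizons}, arXiv:2506.00962 (2025).

\end{thebibliography}
\end{document}
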